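# Adaptivity Beyond Optimism: Characterizing Regret Bounds in Terms of the Best Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, up to logarithmic factors, the achievable regret bounds for learning from experts that are quasi-convex functions of the comparator's own losses. For every convex class of loss sequences, the minimax regret against the experts in the class lies between $\nu$ and $O((1+\nu)\log n)$, where $\nu$ measures how much martingale noise the class can hold. The factor $\log n$ is optimal. The upper bound comes from an exponentiated gradient algorithm that cancels its own variance with side bets on pairs of experts, and it has a tuning-free version. The characterization covers second-moment, variance and path-length bounds, as well as the recent $O(\log n)$ bound on alternating regret. It also gives bounds that optimistic algorithms cannot attain. For example, a single Fourier coefficient of the best expert's losses controls the regret, even when those losses are unpredictable. Finally, we determine which symmetric bounds can hold simultaneously, and show that there is no best one.

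## 1. Introduction

With $n$ experts and $T$ rounds, the exponentiated gradient (EG) algorithm has regret $O(\sqrt{T\log n})$. A long line of work replaces $T$ by a quantity that is small on easy data (Cesa-Bianchi et al., 2007; Hazan & Kale, 2008; Chiang et al., 2012). Steinhardt & Liang (2014) subsumed these results with the bound

$$\mathrm{Regret}(i)\le \frac{\log n}{\eta}+\eta\sum_{t=1}^T (z_{t,i}-m_{t,i})^2, \tag{1}$$

where $z_{t,i}$ is the loss of expert $i$ and $m_{t,i}$ is a hint for it, in the sense of optimistic learning (Rakhlin & Sridharan, 2013). Suitable hints turn the sum into the second moment, variance or path length of expert $i$. Chen et al. (2021) removed the need to tune $\eta$, at the cost of replacing $\log n$ by $\log(nT)$.

The appeal of (1) is that it assumes nothing about the other experts. This raises a general question. *Which properties of one expert's losses make that expert easy to compete with?* The bound (1) suggests that the answer is predictability.

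We show that predictability is only one of many answers, and we identify all the convex ones. To a class $\mathcal C$ of loss sequences we attach a *noise width* $\nu(\mathcal C)$. If $\mathcal C$ is convex and symmetric, then

$$\nu(\mathcal C)=\sup\ \mathbb E\Big[\Big|\sum_t x_t\Big|-\sum_t\big|\mathbb E[x_t\mid \text{past}]\big|\Big], \tag{2}$$

where the supremum is over random sequences $x\in\mathcal C$, possibly of random length. Our main theorem states that for every convex class, the minimax regret $\mathcal R_n(\mathcal C)$ against the experts in $\mathcal C$ satisfies

$$\nu(\mathcal C)\ \le\ \mathcal R_n(\mathcal C)\ \le\ O\big((1+\nu(\mathcal C))\log n\big). \tag{3}$$

The negative term in (2) explains why optimism is not the whole story. A class may allow a great deal of noise, but only together with predictable drift. The learner can then use its profit from the drift to pay for the noise. Table 1 lists some consequences.

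| Assumption on the comparator's losses $x$ | Regret | Source |
|---|---|---|
| $\sum_t x_t^2\le r^2$ | $r\sqrt{\log n}+\log n$ | Cesa-Bianchi et al. (2007) |
| $\sum_t (x_t-m_t)^2\le r^2$ | $r\sqrt{\log n}+\log n$ | Steinhardt & Liang (2014) |
| $\max_t\lvert\sum_{s\le t}\lambda_sx_s\rvert\le r$, for given $\lvert\lambda_s\rvert=1$ | $r\log n$ | Proposition 5.1 |
| $\min_\mu\max_t\lvert\sum_{s\le t}(x_s-\mu)\rvert\le r$ | $r\log n$ | Proposition 5.2 |
| $\lVert a*x\rVert_2\le r\lVert a\rVert_2$, for a given filter of order $k$ | $r\sqrt{\log n}+k\log n$ | Proposition 5.3 |
| $x\in\mathcal C$, for any convex class $\mathcal C$ | $(1+\nu(\mathcal C))\log n$ | Theorem 4.2 |

*Table 1.* Regret bounds up to constants, for $r\ge1$. The other experts are arbitrary.

Our contributions are:

- A proof that second-moment, variance and path-length bounds are incompatible with another natural, achievable bound (Section 2).
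- An EG algorithm with side bets, which includes (1) up to constants as a special case (Section 3).
- The characterization (3), a tuning-free version, and a criterion for achieving several bounds at once (Section 4).
- Efficient algorithms and matching lower bounds for the three new explicit rows of Table 1 (Section 5).

**Related work.** Rakhlin et al. (2011) study constrained adversaries, and Foster et al. (2015) give sufficient conditions for adaptive regret bounds. Both start from minimax duality (Abernethy et al., 2009), as does our lower bound. Their upper bounds use symmetrization, which discards the learner's profit from drift. For the third and fourth rows of Table 1, that step already costs $\sqrt T$. Foster et al. (2017) bound regret by sums of loss vectors with *random* signs, measured over all experts. Proposition 5.1 allows any fixed signs and involves only the comparator.

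The closest algorithmic work concerns alternating regret (Cevher et al., 2023), where each loss vector is the sum of two consecutive adversarial vectors. Zhang (2026) and Tao & Zheng (2026) proved that the minimax rate is $\Theta(\log n)$. Zhang cancels the variance term of EG using a quadratic potential and a multiplicative perturbation of the weights. Our algorithm has the same shape, but needs no algebraic structure in the losses.

Earlier reductions to two experts or to one dimension (Kapralov & Panigrahy, 2011; Cutkosky & Orabona, 2018) pass their subroutines losses that depend on the learner's own play. Such losses need not stay in $\mathcal C$, so we work with actual pairs of experts. We also borrow pathwise hedging of quadratic variation (see Shafer & Vovk, 2019), Burkholder's value-function method (see Foster et al., 2018), and fixed share (Herbster & Warmuth, 1998).

## 2. Two Bounds That Cannot Coexist

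There are $n\ge2$ experts and a known horizon $T$. In round $t$ the learner plays $p_t\in\Delta_n$ and then observes $z_t\in[-1,1]^n$. For an interval $I$ of rounds, let

$$\mathrm{Regret}_I(i)=\sum_{s\in I}(p_s^\top z_s-z_{s,i}),\qquad \mathrm{Regret}_t(i)=\mathrm{Regret}_{[1,t]}(i).$$

Learners are deterministic, since a randomized learner can be replaced by its mean. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

With two experts, we write $x_t,y_t$ for their losses, $d_t=x_t-y_t$, and $q_t$ for the weight on the first. Then

$$\max_{i}\mathrm{Regret}_I(i)=\frac12\Big|\sum_{s\in I} d_s\Big|+\sum_{s\in I}\Big(q_s-\frac12\Big)d_s. \tag{4}$$

Our lower bounds use the following consequence of Hölder's inequality:

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}. \tag{5}$$

For a sum of $T$ independent fair signs, it gives $\mathbb E|S|\ge\sqrt{T/3}$.

Consider an expert whose cumulative loss stays in $[-r,r]$. Proposition 5.1 will show that regret $O(r\log n)$ against it is achievable for every $T$. No algorithm with a second-moment guarantee can match this.

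**Proposition 2.1.** *Let $L\ge1$ and $T\ge(22L)^2$. Suppose a two-expert algorithm always guarantees $\mathrm{Regret}_T(i)\le L\big(1+(\sum_t z_{t,i}^2)^{1/2}\big)$. Then on some loss sequence, the cumulative loss of expert 1 stays in $[-50L^2,50L^2]$ and $\mathrm{Regret}_T(1)\ge\sqrt T/22$.*

*Proof.* Let $d_t$ be independent and uniform on $\{\pm\frac12\}$, and let $\kappa=1/(100L^2)$. Starting from $X_0=0$, define

$$X_t=(1-\kappa)X_{t-1}+d_t,\qquad x_t=X_t-X_{t-1},\qquad y_t=-\kappa X_{t-1}.$$

Then $x_t-y_t=d_t$ and $|X_t|\le1/(2\kappa)=50L^2$, so both losses lie in $[-1,1]$. Also $\mathbb EX_t^2\le1/(4\kappa)$, so $\mathbb E\sum_ty_t^2\le\kappa T/4$.

By (4) and (5), the larger of the two regrets has mean at least $\frac14\sqrt{T/3}$. By assumption, the positive part of $\mathrm{Regret}_T(2)$ has mean at most $L+\sqrt T/20$. The positive part of $\mathrm{Regret}_T(1)$ therefore has mean at least $\frac14\sqrt{T/3}-\sqrt T/20-L\ge\sqrt T/22$. □

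Variance and path length are each at most four times the second moment, so the proposition applies to those guarantees too. In particular, the algorithms that Chen et al. (2021) give for these three bounds suffer $\Omega(\sqrt T)$ regret where polylogarithmic regret is possible. We therefore cannot hope for one best bound, and we aim to describe all of them.

**Classes and noise width.** A *class* $\mathcal C$ is a nonempty, prefix-closed set of $[-1,1]$-valued sequences of length at most $T$. It is *convex* if its members of each length form a convex set, and *symmetric* if it is closed under negation. Let $\mathcal R_n(\mathcal C)$ be the infimum of those $R$ for which some algorithm guarantees

$$\mathrm{Regret}_t(i)\le R\quad\text{for all $t$ and $i$ such that } z_{1:t,i}\in\mathcal C .$$

A *scenario* for classes $(\mathcal C,\mathcal C')$ is a finite rooted tree with a probability distribution on the edges leaving each internal node. Each edge carries a pair of losses, and every path from the root spells out sequences $x\in\mathcal C$ and $y\in\mathcal C'$. Follow a random path to a leaf, and let $\mu_t$ be the conditional mean of $d_t=x_t-y_t$ given the node reached before round $t$. Define

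$$\nu(\mathcal C,\mathcal C')=\frac12\sup_{\text{scenarios}}\mathbb E\Big[\Big|\sum_td_t\Big|-\sum_t|\mu_t|\Big],\qquad \nu(\mathcal C)=\nu(\mathcal C,\mathcal C). \tag{6}$$

For symmetric convex classes this agrees with (2), by the maps $(x,y)\mapsto(x-y)/2$ and $x\mapsto(x,-x)$.

**Proposition 2.2.** *Suppose a two-expert algorithm has regret at most $R$ against both experts whenever $x_{1:t}\in\mathcal C$ and $y_{1:t}\in\mathcal C'$. Then $R\ge\nu(\mathcal C,\mathcal C')$. In particular, $\mathcal R_n(\mathcal C)\ge\nu(\mathcal C)$.*

*Proof.* Run the algorithm on a scenario and take expectations in (4), using $|q_t-\frac12|\le\frac12$. For $n>2$, give experts $2,\dots,n$ identical losses. □

## 3. Exponentiated Gradient with Side Bets

In each round, EG pays about $\eta$ times the variance of the losses under its weights $w$. That variance equals $\frac12\sum_{i,j}w_iw_j(z_i-z_j)^2$. We will recover each pair's share by betting on the difference $d_{t,ij}=z_{t,i}-z_{t,j}$.

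A *betting scheme of size* $\Lambda\ge1$ consists of:

- active sets $[n]=\mathcal A_1\supseteq\mathcal A_2\supseteq\cdots$, with $\mathcal A_t$ known before round $t$;
- bets $\theta_{t,ij}=-\theta_{t,ji}\in[-\Lambda,\Lambda]$ for $i,j\in\mathcal A_t$, known before round $t$;
- charges $c_{t,i}\in[0,\Lambda]$, known after round $t$.

We require that for all $s\le t$ and all $i,j\in\mathcal A_t$,

$$\sum_{u=s}^t\big(d_{u,ij}^2-\theta_{u,ij}\,d_{u,ij}-c_{u,i}-c_{u,j}\big)\le\Lambda^2. \tag{7}$$

The difficulty is that a bet may repay its pair's variance only much later, when the weight $w_iw_j$ has changed. Algorithm 1 therefore records each pair's unpaid debt in a matrix $\Phi_t$. It places a further bet, the second term of $b_t$, to offset the effect of changing weights on the total debt.

> **Algorithm 1** Exponentiated Gradient with Side Bets
>
> Given: a betting scheme, a step size $\eta$, and a mixing rate $\gamma$.
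> Initialize $w_1$ to be uniform and $\Phi_1=0$. In round $t$, with all indices in $\mathcal A_t$:
>
> 1. Set $b_t=2\theta_tw_t+2\eta\big(\Phi_tw_t-(w_t^\top\Phi_tw_t)\mathbf 1\big)$.
> 2. Play $p_{t,i}=w_{t,i}(1-\eta b_{t,i})$ and observe $z_t$.
> 3. Set $\Phi_{t+1,ij}=\max\{0,\ \Phi_{t,ij}+d_{t,ij}^2-\theta_{t,ij}d_{t,ij}-c_{t,i}-c_{t,j}\}$.
> 4. Set $\tilde w_{t,i}\propto w_{t,i}\exp(-\eta z_{t,i}-4\eta^2c_{t,i})$.
> 5. Condition $\tilde w_t$ on $\mathcal A_{t+1}$ to get $\bar w_t$, and set $w_{t+1}=(1-\gamma)\bar w_t+\gamma\,\mathrm{Unif}(\mathcal A_{t+1})$.
>
> If no expert is active, play arbitrarily.

Step 4 is the second-order correction of Steinhardt & Liang (2014), applied to the charges.

**Theorem 3.1.** *Let $0<\eta\le1/(10\Lambda)$ and $i\in\mathcal A_t$. With $\gamma=0$,*

$$\mathrm{Regret}_t(i)\le\frac{1+\log n}{\eta}+4\eta\sum_{s\le t}c_{s,i}. \tag{8}$$

*With $\gamma=1/(2T)$, every interval $I\subseteq[1,t]$ satisfies*

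$$\mathrm{Regret}_I(i)\le\frac{2+\log(2nT)}{\eta}+4\eta\sum_{s\in I}c_{s,i}. \tag{9}$$

*Proof.* Fix a round, drop its index, and write $\Phi'$ for the updated debt. Each debt is either zero or a sum of the form (7). So on the active set, $\Phi$ and $\Phi'$ are symmetric with entries in $[0,\Lambda^2]$. For such a matrix and distributions $u,u'$,

$$|u^\top\Phi u-u'^\top\Phi u'|=|(u-u')^\top\Phi(u+u')|\le\Lambda^2\|u-u'\|_1, \tag{10}$$

because $u-u'$ sums to zero. Antisymmetry of $\theta$ gives $w^\top b=0$, and $\eta|b_i|\le0.22$. Hence $p$ is a distribution.

*Linearizing the update.* Define

$$g_i=w^\top z-z_i,\qquad v=\sum_iw_ig_i^2,\qquad \bar c=w^\top c,\qquad \hat w_i=w_i(1+\eta g_i).$$

Then $|\eta g_i|\le0.2$ and $4\eta^2c_i\le0.04$, and $\hat w$ is a distribution. Write

$$e^{\eta g_i-4\eta^2c_i}=1+\eta g_i+\big[e^{\eta g_i}-1-\eta g_i\big]-\big[e^{\eta g_i}(1-e^{-4\eta^2c_i})\big].$$

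The first bracket lies in $[0,\eta^2g_i^2]$, and the second in $[3\eta^2c_i,5\eta^2c_i]$. With $Z=\sum_iw_ie^{\eta g_i-4\eta^2c_i}$, it follows that

$$\log Z\le\eta^2(v-3\bar c),\qquad \|\tilde w-\hat w\|_1\le2\eta^2(v+5\bar c). \tag{11}$$

The factor 2 accounts for normalization.

*The change in total debt.* We split $\tilde w^\top\Phi'\tilde w-w^\top\Phi w$ into three parts. First, (10) and (11) give

$$\tilde w^\top\Phi'\tilde w-\hat w^\top\Phi'\hat w\ge-0.02v-0.1\bar c .$$

Second, note that $\sum_{i,j}w_iw_jd_{ij}^2=\sum_{i,j}w_iw_j(g_i+g_j)^2=2v$. By Cauchy–Schwarz and $|d_{ij}|\le2$,

$$\sum_{i,j}(\hat w_i\hat w_j-w_iw_j)\theta_{ij}d_{ij}\le\Lambda\sum_{i,j}w_iw_j|d_{ij}|\big(\eta|g_i+g_j|+\eta^2|g_ig_j|\big)\le0.22v .$$

Also $\sum_{i,j}w_iw_j\theta_{ij}d_{ij}=2\sum_iw_iz_i(\theta w)_i$. Since $0.8w_i\le\hat w_i\le1.2w_i$, step 3 yields

$$\hat w^\top(\Phi'-\Phi)\hat w\ge1.28v-0.22v-2.4\bar c-2\sum_iw_iz_i(\theta w)_i .$$

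Third,

$$\begin{aligned}\hat w^\top\Phi\hat w-w^\top\Phi w&=2\eta\sum_iw_ig_i(\Phi w)_i+\eta^2\sum_{i,j}w_iw_jg_ig_j\Phi_{ij}\\&\ge-2\eta\sum_iw_iz_i\big((\Phi w)_i-w^\top\Phi w\big)-0.01v .\end{aligned}$$

Adding the three parts gives

$$v-3\bar c\le\tilde w^\top\Phi'\tilde w-w^\top\Phi w+\sum_iw_ib_iz_i. \tag{12}$$

*Telescoping.* For the comparator $i$, define $P(w,\Phi)=\log w_i+\eta^2w^\top\Phi w$. We have

$$\log(\tilde w_i/w_i)=\eta g_i-4\eta^2c_i-\log Z,\qquad p^\top z=w^\top z-\eta\sum_jw_jb_jz_j .$$

Combining these with (11) and (12),

$$\eta(p^\top z-z_i)\le P(\tilde w,\Phi')-P(w,\Phi)+4\eta^2c_i. \tag{13}$$

It remains to account for step 5 in rounds after which $i$ stays active. If conditioning removes mass $\alpha$, then $\log w_i$ rises by at least $\alpha$. By (10), the other term of $P$ falls by at most $0.02\alpha$, so $P$ does not decrease. Mixing then decreases $P$ by at most $3\gamma$.

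Finally, $\log w_i\le P\le0.01$ always. Summing (13) from round 1, where $w_{1,i}=1/n$, gives (8). Summing over $I$, where the initial weight of $i$ is at least $\gamma/n$, gives (9). □

**Comparison to optimism.** Given hints $m_{t,i}\in[-1,1]$, keep all experts active and take

$$\theta_{t,ij}=2(m_{t,i}-m_{t,j}),\qquad c_{t,i}=2(z_{t,i}-m_{t,i})^2.$$

Every term of (7) is nonpositive, so this is a scheme of size 8, and (8) recovers (1) up to constants. Optimism thus corresponds to a scheme that never carries debt from one round to the next.

## 4. Characterizing the Achievable Bounds

We now show that a convex class always has a betting scheme whose size matches its noise width. Convexity lets us restart the game at any history, by combining two independent continuations so that their common past cancels.

**Lemma 4.1.** *Let $\mathcal C,\mathcal C'$ be convex classes that are either equal or both symmetric, and let $R\ge\max\{1,\nu(\mathcal C,\mathcal C')\}$. There are $\Lambda=O(R)$ and bets $\theta_t=\theta_t(x_{1:t-1},y_{1:t-1})\in[-\Lambda,\Lambda]$ such that*

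$$\sum_{u=s}^t(d_u^2-\theta_ud_u)\le\Lambda^2 \tag{14}$$

*whenever $s\le t$, $x_{1:t-1}\in\mathcal C$ and $y_{1:t-1}\in\mathcal C'$.*

*Proof.* A *history* is a pair $(x,y)\in\mathcal C\times\mathcal C'$ of sequences of equal length. A *scenario from* a history $h$ is a tree as in Section 2 whose paths, appended to $h$, are histories. Fix such a scenario.

Divide its random path into phases. Within a phase, let $M$ be the running sum of $d_t-\mu_t$, and let $A$ be the running sum of $|\mu_t|$. The phase ends as soon as $|M|\ge140R$, or $A\ge R$, or a leaf is reached. Since $|d_t|\le2$ and $R\ge1$, we always have $|M|\le144R$ and $A\le3R$. Call the phase *noisy* if it ends with $|M|\ge140R$.

*Step 1: given its starting node, a phase is noisy with probability $\pi\le\frac12$.* Draw two independent copies $(x,y)$ and $(x',y')$ of the phase, both preceded by the same past. Run them in lockstep until one of them ends. Define

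$$(\tilde x,\tilde y)=\Big(\frac{x+y'}2,\frac{x'+y}2\Big)\ \text{ if }\mathcal C=\mathcal C',\qquad(\tilde x,\tilde y)=\Big(\frac{x-x'}2,\frac{y-y'}2\Big)\ \text{ otherwise}.$$

In either case this is a scenario for $(\mathcal C,\mathcal C')$. Its difference sequence is $\tilde d=(d-d')/2$, which vanishes before the phase begins. Its conditional means satisfy $\sum_t|\tilde\mu_t|\le3R$, so (6) gives $\mathbb E|\sum_t\tilde d_t|\le5R$.

The final value $\tilde M=(M-M')/2$ of its martingale part therefore has $\mathbb E|\tilde M|\le8R$. Hence

$$\mathbb E\tilde M^2\le144R\cdot8R=1152R^2.$$

On the other hand, $MM'$ is a martingale by independence, so $\mathbb E\tilde M^2=\frac14\mathbb E[M^2+M'^2]$. With probability $\pi^2$, both copies would be noisy if run to completion. On that event, the copy that ends first has reached $140R$. Thus $\mathbb E\tilde M^2\ge4900\pi^2R^2$, and so $\pi\le\frac12$.

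*Step 2: drift pays for variance.* Each non-noisy phase other than the last has $A\ge R$. So there are at most $1+\sum_t|\mu_t|/R$ non-noisy phases. By Step 1, the expected number of phases is at most twice the expected number of non-noisy ones.

Each phase contributes at most $(144R)^2$, in conditional expectation, to $\sum_t(d_t-\mu_t)^2$. Using $\mu_t^2\le2|\mu_t|$ and setting $\Lambda_0=(2\cdot144^2+2)R$, we obtain

$$\mathbb E\sum_t\big(d_t^2-\Lambda_0|\mu_t|\big)\le\Lambda_0^2. \tag{15}$$

*Step 3: from scenarios to individual sequences.* Let $W(h)$ be the supremum of the left side of (15) over all scenarios from $h$. The trivial scenario and Step 2 show that $0\le W(h)\le\Lambda_0^2$.

Take any finitely supported distribution over histories $h'$ that extend $h$ by one round, and let $d$ be the new difference. Following each $h'$ by a nearly optimal scenario shows that

$$\min_{|\theta|\le\Lambda_0}\mathbb E\big[d^2-\theta d+W(h')\big]=\mathbb E\big[d^2+W(h')\big]-\Lambda_0|\mathbb Ed|\le W(h).$$

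By the minimax theorem, each finite set of extensions admits a single $\theta\in[-\Lambda_0,\Lambda_0]$ satisfying

$$d^2-\theta d\le W(h)-W(h')$$

for all its members. By compactness, a single $\theta$ works for all extensions. We use it as the bet at $h$.

The sum in (14) now telescopes to at most $\Lambda_0^2$ as long as the pair remains a history. The last round may leave the classes, and it adds at most $4+2\Lambda_0$. So $\Lambda=\Lambda_0+2$ suffices. □

**Theorem 4.2 (Characterization).** *For every convex class $\mathcal C$ and every $n\ge2$,*

$$\nu(\mathcal C)\le\mathcal R_n(\mathcal C)\le O\big((1+\nu(\mathcal C))\log n\big).$$

*Proof.* The lower bound is Proposition 2.2. For the upper bound, let $\mathcal A_t=\{i:z_{1:t-1,i}\in\mathcal C\}$ and use no charges. Apply Lemma 4.1 to each pair $i<j$, and extend the bets by antisymmetry. This is a scheme of size $\Lambda=O(1+\nu(\mathcal C))$. Now use (8) with $\eta=1/(10\Lambda)$. □

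Proposition 5.1 below shows that the factor $\log n$ cannot be improved, however large the noise width.

**Adaptive step size.** A regret bound describes a nested family of classes, and we would like to compete with all of them at once. The next lemma merges two algorithms at almost no cost to the guarantees of the first. It is related to the phased algorithm of Even-Dar et al. (2008) and to the mixtures of stopped strategies of Dawid et al. (2011).

**Lemma 4.3.** *Given algorithms $\mathsf A$ and $\mathsf A'$, a number $\delta\ge2$ and an integer $J\ge0$, there is an algorithm with two properties.*

*(a) Its cumulative loss never exceeds that of $\mathsf A'$ by more than $(6J+1)\delta$.*

*(b) Fix $i$ and $t$. Suppose $\mathsf A$ has $\mathrm{Regret}_s(i)\le\beta$ for all $0\le s\le t$, and $\mathsf A'$ has $\mathrm{Regret}_I(i)\le\delta$ for all intervals $I\subseteq[1,t]$. Then the new algorithm has $\mathrm{Regret}_t(i)\le\beta+2^{1-J}\delta$.*

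*Proof.* Let $Y_s$ be the cumulative loss of $\mathsf A$ minus that of $\mathsf A'$. For $j=0,\dots,J$, strategy $j$ follows $\mathsf A$ until the first $s\ge0$ with $Y_s\ge6j\delta$, and follows $\mathsf A'$ from round $s+1$ on. We play the average of these strategies with fixed weights $\pi_j\propto2^j$.

Since $Y$ moves by at most $2\le\delta$ per round, strategy $j$ never trails $\mathsf A'$ by more than $(6j+1)\delta$. This proves (a).

For (b), let $j^*$ be the largest index whose threshold has been reached by time $t$. Splitting $[1,t]$ at the time it was reached shows that $\mathsf A'$ has $\mathrm{Regret}_t(i)\le\beta-6j^*\delta+\delta$. So strategy $j\le j^*$ has regret at most $\beta+2\delta-6(j^*-j)\delta$. Each strategy $j>j^*$ has regret at most $\beta$.

If $j^*\ge1$, the average excess over $\beta$ is at most $2\delta\pi_{j^*}-4\delta\pi_{j^*-1}=0$. If $j^*=0$, it is at most $2\delta\pi_0\le2^{1-J}\delta$. □

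A *bound* $B$ assigns a nonnegative number to each loss sequence. It vanishes on the empty sequence and does not decrease when a sequence is extended. Call $B$ *quasi-convex* if all classes $\{B\le r\}$ are convex, and *symmetric* if $B(-x)=B(x)$. The square roots of the second moment, variance and path length have both properties.

**Theorem 4.4 (Achievable bounds).** *Let $B_1,\dots,B_K$ be quasi-convex bounds, all symmetric if $K>1$, and let $B=\min_kB_k$. Consider the condition*

$$\nu\big(\{B_k\le r\},\{B_{k'}\le r\}\big)\le r\qquad\text{for all $k,k'$ and all } r\ge1. \tag{16}$$

*If some algorithm guarantees $\mathrm{Regret}_t(i)\le B(z_{1:t,i})$ for all $t$ and $i$, then (16) holds. Conversely, if (16) holds, then for every $n$ one algorithm guarantees, for all $t$ and $i$,*

$$\mathrm{Regret}_t(i)\le O\big((1+b)\log(2+b)\log(nKT)\big),\qquad b=B(z_{1:t,i}).$$

*Proof.* Necessity follows from Proposition 2.2.

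For sufficiency, make $K$ copies $(i,k)$ of each expert. At level $\ell=0,\dots,\lceil\log_2T\rceil$, let $(i,k)$ be active in round $t$ if $B_k(z_{1:t-1,i})\le2^\ell$. Lemma 4.1 and (16) give a scheme of size $O(2^\ell)$ without charges. By (9), we get an algorithm $\mathsf A_\ell$ with regret at most $\delta_\ell=2^\ell\delta_0$ against $i$ on every subinterval of $[1,t]$, whenever $B(z_{1:t,i})\le2^\ell$. Here $2\le\delta_0=O(\log(nKT))$.

Let $\mathsf M_0=\mathsf A_0$. Obtain $\mathsf M_\ell$ by applying Lemma 4.3 to $\mathsf M_{\ell-1}$ and $\mathsf A_\ell$, with $\delta=\delta_\ell$ and $J=2\ell$. We play the last of these algorithms.

If $b>T$, the trivial bound $2T$ suffices. Otherwise, let $\ell$ be the first level with $b\le2^\ell$. By part (a), $\mathsf M_\ell$ has regret at most $(12\ell+2)\delta_\ell$ against $i$ at all times up to $t$. By part (b), the later merges add at most $\sum_{\ell'>\ell}2^{1-2\ell'}\delta_{\ell'}\le2\delta_0$. □

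So, up to logarithmic factors, symmetric quasi-convex bounds can all be achieved together exactly when every two of them can be achieved together with two experts.

The theorem also finds the best bound in terms of any given quasi-convex bound $N$. For nonempty $x$, take $B(x)=\nu(\{N\le N(x)\})$. This is quasi-convex, and it satisfies (16) because $N$ attains its maximum on each scenario. By Proposition 2.2, no guarantee that is a nondecreasing function of $N$ can be smaller.

**Nonconvex classes.** If we ask for small regret on every interval, convexity is unnecessary and the reduction is explicit.

**Proposition 4.5.** *Let $\mathcal C$ be any class and $R\ge1$. Suppose a two-expert algorithm has regret at most $R$ on every interval, as long as both experts remain in $\mathcal C$. Running it on each pair gives a betting scheme of size $28R$, without charges, for $\mathcal A_t=\{i:z_{1:t-1,i}\in\mathcal C\}$. Hence with $n$ experts, regret $O(R\log n)$ and interval regret $O(R\log(nT))$ against the experts in $\mathcal C$ are each achievable.*

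The proof is in the appendix.

## 5. Bounds Beyond Optimism

In the following examples the bets are explicit, and Algorithm 1 runs in polynomial time. The lower bounds are proved in the appendix.

**One Fourier coefficient.** Fix complex numbers $\lambda_1,\lambda_2,\dots$ of modulus one, and let

$$F_\lambda(x)=\max_t\Big|\sum_{s\le t}\lambda_sx_s\Big|.$$

**Proposition 5.1.** *For $r\ge1$, we have $\mathcal R_n(\{F_\lambda\le r\})\le40r(1+\log n)$. If all $\lambda_s\in\{\pm1\}$, $r$ is an integer and $T\ge2r^2\log_2n$, then $\mathcal R_n(\{F_\lambda\le r\})\ge r\lfloor\log_2n\rfloor/5$.*

*Proof of the upper bound.* Keep $i$ active in round $t$ while $F_\lambda(z_{1:t-1,i})\le r$. For a pair of experts, let $X_t=\sum_{s\le t}\lambda_sd_s$, and bet $\theta_t=-2\,\mathrm{Re}(\lambda_t\overline{X_{t-1}})$. Then

$$d_t^2-\theta_td_t=|X_t|^2-|X_{t-1}|^2.$$

For a pair active in round $t$, we have $|\theta_t|\le4r$ and $|X_t|\le2r+2\le4r$. So the scheme has size $4r$, and (8) applies. □

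Taking $n=2$ shows that these classes have noise width $O(r)$. Theorem 4.2 is therefore tight for them.

**Moving averages.** Suppose $x_t=\sum_{j=0}^kh_ju_{t-j}$, where $k\ge1$, the filter $h$ is known, $\|h\|_1\le1$, and $u\in[-1,1]^{\mathbb Z}$ is adversarial and unobserved. Let $\hat h(\zeta)=\sum_jh_j\zeta^j$. There are two cases.

If $\hat h(\zeta)=0$ for some $|\zeta|=1$, then $\sum_{s=1}^t\zeta^sx_s$ differs by at most $2k$ from $\hat h(\zeta)\sum_{s=1}^t\zeta^su_s=0$. Proposition 5.1 gives regret $O(k\log n)$ for every $T$. This covers uniform averages over any window of length at least two. The case $h=(\frac12,\frac12)$ recovers the alternating-regret bound of Zhang (2026) and Tao & Zheng (2026).

Otherwise, $1/\hat h$ has absolutely summable Laurent coefficients $g$ on the unit circle. Every $x$ with $\|x\|_\infty\le1/\|g\|_1$ then arises from $u=g*x$, so the regret is $\Omega(\sqrt T/\|g\|_1)$.

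**Range bound.** A variance bound adds up squared deviations from the mean. We can instead let the deviations cancel. Define

$$H(x)=\min_{\mu\in\mathbb R}\max_t\Big|\sum_{s\le t}(x_s-\mu)\Big|.$$

**Proposition 5.2.** *For $r\ge1$, we have $\mathcal R_n(\{H\le r\})=O(r\log n)$. This is tight for integer $r$ and $T\ge2r^2\log_2n$.*

*Proof.* For two experts in the class, there is a $\mu$ such that each partial sum $\sum_{s\le t}d_s$ is within $2r$ of $\mu t$. Play uniformly until a partial sum first exceeds $2r$ in absolute value, and follow the expert that is then ahead forever. That partial sum has the sign of $\mu$.

By (4), the regret on an interval is at most $2r+1$ before the switch and at most $4r$ after it. So Proposition 4.5 applies with $R=7r$. The lower bound follows from Proposition 5.1 with $\lambda_s=1$. □

**Filter bound.** Let $a=(a_0,\dots,a_k)$ be real, with $k\ge1$ and $\|a\|_2=1$. Write $(a*x)_t=\sum_ja_jx_{t-j}$, padding sequences with zeros.

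**Proposition 5.3.** *For $0<\eta\le1/(40k)$, Algorithm 1 can achieve, for all $t$ and $i$,*

$$\mathrm{Regret}_t(i)\le\frac{1+\log n}\eta+8\eta\sum_{s\le t}(a*z_{\cdot,i})_s^2. \tag{17}$$

*If $r\ge k\sqrt{\log_2n}$ and $T\ge(k+1)r^2$, then the class $\{x_{1:t}:\sum_{s\le t}(a*x)_s^2\le r^2\}$ has minimax regret $\Theta(r\sqrt{\log n})$.*

*Proof of the upper bound.* Let $\rho_j=\sum_la_la_{l+j}$. For a pair of experts, bet $\theta_t=-2\sum_{j=1}^k\rho_jd_{t-j}$. Let $E_t$ be the squared norm of the full convolution of $a$ with $d_{1:t}$. Expanding the square gives

$$E_t-E_{t-1}=d_t^2-\theta_td_t.$$

Also $E_t=\sum_{s\le t}(a*d)_s^2+U_t$, where the last $k$ entries of the convolution contribute $U_t\in[0,4k^2]$. Therefore

$$d_t^2-\theta_td_t=(a*d)_t^2+U_t-U_{t-1}.$$

With all experts active and charges $c_{t,i}=2(a*z_{\cdot,i})_t^2\le4k$, this is a scheme of size $4k$. Apply (8), and optimize $\eta$ for the second claim. □

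A linear hint in (1) gives a similar bound with the normalization $a_0=1$. Normalizing by $\|a\|_2$ can gain an exponential factor. For $k$-th order differences, (17) divides the $k$-th order path length by $\binom{2k}{k}$.

The difference has a spectral interpretation. For stationary Gaussian losses, the smallest mean squared error of any hint is the *geometric mean* of the spectral density, by the Kolmogorov–Szegő formula. The summand in (17) averages the density with weights $|\hat a|^2$, so a suitable filter approaches its *minimum*.

For example, add white noise of variance $\sigma^2\le1$ to a signal with a flat spectrum on the lower half of the frequencies. Ignoring logarithms, including the rescaling that keeps losses bounded, the best hint makes (1) of order $1+\sqrt{\sigma T}$. Differences of order $O(\log T)$ make (17) of order $1+\sigma\sqrt T$.

**Comparison of bounds.** Proposition 2.1 showed that optimism excludes the range bound. In fact, an optimistic guarantee for arbitrary hints excludes every guarantee about the comparator's losses that is not itself explained by predictability.

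**Proposition 5.4.** *Let $\mathcal C$ be any class and $R\ge1$. Suppose a two-expert algorithm receives the exact hint $y_t$ before round $t$, and has regret at most $R$ against both experts whenever $x_{1:t}\in\mathcal C$. Then there are hints $m_t=m_t(x_{1:t-1})\in[-1,1]$ such that $\sum_{s\le t}(x_s-m_s)^2\le72R^2$ for all $x_{1:t}\in\mathcal C$.*

The proof is in the appendix. The optimistic guarantees are thus maximal up to logarithmic factors, although they do not dominate all achievable guarantees.

## 6. Discussion

For a convex class, the difficulty of competing with its members is determined, up to a factor of $\log n$, by how much noise the class allows in the absence of drift. Optimism and alternation are two ways of limiting this noise, and one algorithm exploits both. A designer must still choose which structure to exploit, and Theorem 4.4 says which choices can be combined.

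Three questions remain. First, the bets in Lemma 4.1 come from a value function, and we do not know whether comparable bets can be computed efficiently from a separation oracle for the class. Second, the logarithmic factors in Theorem 4.4 are larger than those of Chen et al. (2021) in the optimistic case, and may be improvable in general. Third, Steinhardt & Liang (2014) extend (1) to matrices. Our argument rests on splitting a variance over pairs of experts, and we do not know what should replace that step in the matrix setting.

## Appendix: Deferred Proofs

*Proof of Proposition 4.5.* Fix a pair of experts and put $\phi_t=1-2q_t$. While both remain in $\mathcal C$, (4) shows that every interval $I$ satisfies

$$\sum_{t\in I}\phi_td_t\ge\Big|\sum_{t\in I}d_t\Big|-2R.$$

Divide time into blocks, ending a block as soon as its sum of $d_t$ reaches $4R$ in absolute value. Running sums within a block are then at most $6R$ in absolute value. Let $X_t^-$ be the running sum of the current block before round $t$, and bet

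$$\theta_t=-2X_t^-+18R\phi_t,\qquad\text{so that }|\theta_t|\le26R.$$

On any subinterval of a block, $\sum(d_t^2+2X_t^-d_t)$ telescopes to at most $36R^2$. The sum $\sum\phi_td_t$ is at least $-2R$ on such a subinterval, and at least $2R$ on a complete block. Hence $\sum(d_t^2-\theta_td_t)$ is at most $0$ on a complete block and at most $72R^2$ on a partial one.

An interval contains at most two partial blocks. A final round that leaves $\mathcal C$ adds at most $4+52R$. The total is below $(28R)^2$, which proves (7). The regret bounds follow from Theorem 3.1. □

*Proof of the lower bounds in Propositions 5.1 and 5.3.* We use the standard halving construction. Let $m=\lfloor\log_2n\rfloor$, and start with $2^m$ surviving experts. Every expert that is not a survivor has loss 1.

In each of $m$ phases, split the survivors into two halves. In a *noise round*, the halves receive losses $\epsilon_t$ and $-\epsilon_t$, where $\epsilon_t$ is a fresh fair sign. In a *common round*, all survivors receive the same loss. Let $S$ be the sum of the signs in the phase. After the phase's last noise round, only the better half survives.

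The learner's expected loss is at least 0 in a noise round, and at least the common loss in a common round. The final survivor has loss $-|S|$ over the noise rounds of each phase. So each phase adds at least $\mathbb E|S|$ to the expected regret against that expert.

For Proposition 5.1, play noise rounds until the phase's sum $X$ of $\lambda_t\epsilon_t$ reaches $\pm r$, or until $r^2$ rounds have passed. Then use $r$ common rounds to return the survivors' $\lambda$-weighted sum monotonically to zero. The final survivor has $F_\lambda\le r$, and each phase lasts at most $2r^2$ rounds.

If $\tau$ is the number of noise rounds in a phase, then $\mathbb ES^2=\mathbb E\tau=\mathbb EX^2$. One of the events $|X|=r$ and $\tau=r^2$ has probability at least $\frac12$, so $\mathbb ES^2\ge r^2/2$. Optional stopping gives $\mathbb ES^4\le3r^4$. By (5), $\mathbb E|S|\ge r/5$.

For Proposition 5.3, use $\lfloor r^2/m\rfloor\ge1$ noise rounds per phase, each followed by $k$ common rounds with loss zero. The filter's responses to different noise rounds do not overlap, so the final survivor has $\sum_s(a*x)_s^2\le r^2$. The expected regret is at least $m\sqrt{\lfloor r^2/m\rfloor/3}=\Omega(r\sqrt{\log n})$. □

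*Proof of Proposition 5.4.* Fix $h\in\mathcal C$ and a finite random continuation $x$ of $h$ within $\mathcal C$. Let $y=x$ during $h$, and afterwards let $y_t$ be the conditional mean of $x_t$. The hint $y_t$ is determined by the past, so (4) gives $\mathbb E|\sum_t(x_t-y_t)|\le2R$. The same argument applies from any node of the continuation, and with any stopping rule.

Divide the continuation into phases. Each ends at a leaf, or when its sum of $x_t-y_t$ reaches $4R$ in absolute value. By Markov's inequality, each phase is the last with conditional probability at least $\frac12$. So there are at most two phases in expectation, and

$$\mathbb E\sum_t(x_t-y_t)^2\le2(4R+2)^2\le72R^2.$$

Let $W(h)\in[0,72R^2]$ be the supremum of the left side over all continuations. Every finitely supported distribution over one-round extensions $(h,\xi)\in\mathcal C$ satisfies

$$\min_{|m|\le1}\mathbb E\big[(\xi-m)^2+W(h,\xi)\big]\le W(h).$$

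The objective is convex in $m$. As in Lemma 4.1, the minimax theorem and compactness give a single $m$ with $(\xi-m)^2\le W(h)-W(h,\xi)$ for all extensions. Summing along any sequence in $\mathcal C$ proves the claim. □
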